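\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}

\title{Regularized Softmax Regression via a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention layers use the softmax function to turn scores into probabilities. To study how one such unit is trained, Deng, Li and Song introduced the problem
\begin{align*}
\min_{x\in\R^d}\ 0.5\,\|\langle\exp(Ax),{\bf 1}_n\rangle^{-1}\exp(Ax)-b\|_2^2+0.5\,\|\diag(w)Ax\|_2^2 .
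\end{align*}
Their main theorem states that it can be solved at a linear rate, in nearly input-sparsity time per iteration. Their proof computes the Hessian, decomposes it, and shows that it is positive definite and Lipschitz.

We give a proof of about one page that takes no second derivative. One sketch of the regularizer makes the gradient step a contraction on all of $\R^d$.

Our bound contains a one-time logarithmic number of extra steps. These fit within the original running time unless both the inverse accuracy and the condition number are more than quasi-polynomial. In that range we show that the original statement is false for the algorithm it names, which needs the extra steps as well.
\end{abstract}

\section{Introduction}

Large language models are built from attention layers \cite{vsp+17}, and each row of an attention matrix is the softmax of a vector of scores. This has prompted the study of regression problems that isolate one such row. Li, Song and Zhou \cite{lsz23} fitted the unnormalized vector $\exp(Ax)$ to a target. Deng, Li and Song \cite{dls23} restored the normalization and arrived at the following problem.

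\begin{definition}[Regularized Softmax Regression \cite{dls23}]\label{def:L}
For $A\in\R^{n\times d}$, $b,w\in\R^n$ and $W:=\diag(w)$, the task is to find the minimizer $x^*\in\R^d$ of
\begin{align*}
L(x):=0.5\,\|\langle\exp(Ax),{\bf 1}_n\rangle^{-1}\exp(Ax)-b\|_2^2+0.5\,\|WAx\|_2^2 .
\end{align*}
\end{definition}

Let $x_0$ be an initial point and put $r_0:=\|x_0-x^*\|_2$. The main theorem of that paper \cite[Theorem 9.1]{dls23} assumes, for some $l>0$ and $R\ge10$, that
\begin{gather*}
b\ge{\bf 0}_n,\qquad \|b\|_1\le1,\qquad w_i^2\ge100+l/\sigma_{\min}(A)^2\ \text{ for all } i,\\
\|A\|\le R,\qquad \|x^*\|_2\le R,\qquad n^{1.5}\exp(30R^2)\cdot r_0\le0.1\,l .
\end{gather*}
It asserts that, for $\epsilon,\delta\in(0,0.1)$, an approximate Newton method comes within Euclidean distance $\epsilon$ of $x^*$ with probability at least $1-\delta$. The method is to use $\log(r_0/\epsilon)$ iterations, each of cost $O((\nnz(A)+d^\omega)\poly(\log(n/\delta)))$.

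\subsection{Our Result}

Our contribution is a short proof, under weaker hypotheses.

\begin{theorem}[Main Result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Consider Definition~\ref{def:L} with the following data.
\begin{itemize}
\item $\|b\|_2\le1$, and $w_i^2\ge100+l/\sigma_{\min}(A)^2$ for all $i$.
\item $\epsilon<r_0\le0.1\,l$, and $T:=\lceil\log(r_0/\epsilon)\rceil$.
\item $\kappa$ bounds the condition number of $WA$, and $\Lambda:=\min\{\log\kappa,\ \max\{0,\log(1/r_0)\}\}$.
\end{itemize}
One sketch, followed by at most $T+\lceil\Lambda\rceil$ updates of cost $O(\nnz(A)+d^2)$ each, gives a vector $\wt x$ with
\begin{align*}
\Pr[\,\|\wt x-x^*\|_2\le\epsilon\,]\ge1-\delta .
\end{align*}
The whole computation fits into $T$ iterations of cost $O((\nnz(A)+d^\omega)\poly(\log(n/\delta)))$ whenever
\begin{align}\label{eq:absorb}
\Lambda\le T\cdot\poly(\log(n/\delta)).
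\end{align}
\end{theorem}

Thus the iteration count and the cost per iteration of \cite{dls23} hold for every input after a one-time start-up of $\lceil\Lambda\rceil$ updates. They hold with the start-up included as soon as \emph{any one} of the following is true, since each implies Eq.~\eqref{eq:absorb}:
\begin{itemize}
\item $\log(1/\epsilon)\le\poly(\log(n/\delta))$, which is automatic if $\epsilon$ is given as a fixed-point number of polylogarithmic length;
\item $\log\kappa\le\poly(\log(n/\delta))$;
\item $\epsilon\le r_0^{1+c}$ for a constant $c>0$, which covers every instance once $\epsilon$ is small enough.
\end{itemize}

When Eq.~\eqref{eq:absorb} fails, we do not obtain the total running time printed in \cite{dls23}. In that range the printed theorem needs a correction. Appendix~\ref{sec:example} gives instances that satisfy all of its hypotheses with $T=1$, on which its algorithm needs $\Omega(\Lambda)$ iterations even with exact sampling. We do not know whether a different algorithm can avoid $\Lambda$ on all real inputs.

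\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:overview} explains the idea. Section~\ref{sec:preli} fixes notation and states the sketching tool. The proof consists of Section~\ref{sec:loss} (the gradient), Section~\ref{sec:contraction} (the contraction) and Section~\ref{sec:result} (the theorem). It does not use Appendix~\ref{sec:example}.

\section{Related Work}\label{sec:related}

\subsection{Attention Theory}

\paragraph{Convergence and Optimization.}
The analysis in \cite{dls23} follows the plan of \cite{lsz23}: bound the Hessian from below, prove that it is Lipschitz, and apply a local convergence lemma for approximate Newton steps. Gao, Song and Yin \cite{gsy23} use the same plan for a rescaled loss. We know of no earlier proof for this problem that avoids it. Our starting point is an observation of \cite[Section 3 and Lemma 6.3]{dls23}, namely that $A^\top W^2A$ is already a good approximation of the Hessian. We use none of the lemmas of that paper.

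\paragraph{Smoothness of Softmax.}
It is well known that softmax is Lipschitz with an absolute constant \cite{gp17}. The bound on differences of its Jacobian that we use is also standard; see, for example, \cite{ezkf26}. A telescoping estimate for the gradient appears in \cite[Lemma 5.8]{dls23}, where it is combined with a Lipschitz constant exponential in $R^2$. We prove the versions that we need.

\subsection{Fast Linear Algebra}

\paragraph{Sketching for Least Squares.}
Rokhlin and Tygert \cite{rt08} used a sketch as a preconditioner. Our update is the iterative Hessian sketch of Pilanci and Wainwright \cite{pw16}, in the variant that draws only one sketch \cite{wx18,lp19}. Lemma~\ref{lem:contraction} is the usual analysis of that method, with one more term for the softmax loss. The sketch is due to Nelson and Nguyen \cite{nn13}. It takes the place of the row sampler that \cite{dls23} imports.

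\paragraph{Approximate Newton Methods.}
A spectral approximation of the Hessian is known to give linear convergence in the norm defined by the Hessian \cite{mbr19,ylz21}. The corresponding Euclidean bounds involve the condition number \cite{xyr+16}. The term $\Lambda$ comes from this difference.

\section{Technique Overview}\label{sec:overview}

\paragraph{Working with Scores.}
We view the softmax loss as a function of the score vector $u=Ax$. Its gradient $q(u)$ is a cubic polynomial in a probability vector, and it is $7$-Lipschitz everywhere. The numerator and denominator of softmax are never estimated separately, so no factor $\exp(R^2)$ arises.

\paragraph{The Regularizer as Preconditioner.}
With $H=A^\top W^2A$ we have $\nabla L(x)=Hx+A^\top q(Ax)$. A gradient step preconditioned by $H$ cancels the first term. Since $w_i^2\ge100$, what remains is $7/100$-Lipschitz in the norm defined by $H$. This leaves room to replace $H$ by a sketch. As $H$ does not depend on $x$, one sketch serves for all steps.

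\paragraph{Returning to the Euclidean Norm.}
We change norms once, at the end. From $x_0$, this costs a factor $\kappa$. From ${\bf 0}_d$, no condition number appears, because $L(x^*)\le L({\bf 0}_d)$ bounds the initial error by a constant.

\section{Preliminary}\label{sec:preli}

Section~\ref{sec:notations} sets up notation, Section~\ref{sec:reg} records what the weights give us, and Section~\ref{sec:sketch} states the sketching tool.

\subsection{Notations}\label{sec:notations}

We write $\|A\|$ for the spectral norm, $\nnz(A)$ for the number of nonzero entries, and $\sigma_{\min}(A):=\min_{\|x\|_2=1}\|Ax\|_2$. For $H\succ0$, put $\|x\|_H:=\|H^{1/2}x\|_2$. The function $\exp$ acts entrywise, and logarithms are natural.

Running time counts operations on real numbers, including $\exp$. Two $d\times d$ matrices can be multiplied in time $O(d^\omega)$, and one can be inverted in the same time up to a logarithmic factor \cite{bh74}. When counting time we assume $n\le\nnz(A)$. This loses nothing: zero rows of $A$ affect $\nabla L$ only through their number and the sum of their $b_i$, which can be recorded as the input is read.

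\subsection{Regularization}\label{sec:reg}

\begin{assumption}\label{ass:main}
From now on, $l>0$, $\sigma_{\min}(A)>0$, $\|b\|_2\le1$, and $w_i^2\ge100+l/\sigma_{\min}(A)^2$ for all $i$.
\end{assumption}

Since $A^\top A\succeq\sigma_{\min}(A)^2I_d$, this gives
\begin{align}\label{eq:H}
H:=A^\top W^2A\succeq100\,A^\top A+l\,I_d .
\end{align}
In particular $L(x)\ge0.5\,l\|x\|_2^2$. So $L$ has a minimizer $x^*$, and $\nabla L(x^*)={\bf 0}_d$.

\subsection{Subspace Embedding}\label{sec:sketch}

\begin{lemma}[{\cite[Theorem 9]{nn13}}, with distortion $0.004$]\label{lem:sketch}
For $\delta\in(0,0.1)$ there is a random matrix $\Pi\in\R^{m\times n}$ with these properties.
\begin{itemize}
\item It has $m=O(d\log^8(d/\delta))$ rows and $s=O(\log^3(d/\delta))$ nonzero entries per column, and it can be drawn in time $O(ns)$.
\item For each fixed $U\in\R^{n\times d}$ with $U^\top U=I_d$, with probability at least $1-\delta$, all singular values of $\Pi U$ lie in $[0.996,1.004]$.
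\end{itemize}
\end{lemma}

\section{Softmax Regression Loss}\label{sec:loss}

We compute the gradient in Section~\ref{sec:gradient} and bound its nonlinear part in Section~\ref{sec:lipschitz}.

\subsection{Definitions and Gradient}\label{sec:gradient}

\begin{definition}\label{def:pJq}
For $u\in\R^n$, put
\begin{align*}
p(u):=\frac{\exp(u)}{\langle\exp(u),{\bf 1}_n\rangle},\qquad
J(u):=\diag(p(u))-p(u)p(u)^\top,\qquad
q(u):=J(u)(p(u)-b).
\end{align*}
\end{definition}

By the quotient rule, the symmetric matrix $J(u)$ is the Jacobian of $p$ at $u$. The chain rule then gives
\begin{align}\label{eq:gradient}
\nabla L(x)=Hx+A^\top q(Ax).
\end{align}

\subsection{Gradient is Lipschitz}\label{sec:lipschitz}

\begin{lemma}\label{lem:lipschitz}
For all $u,v\in\R^n$, we have $\|q(u)-q(v)\|_2\le7\|u-v\|_2$.
\end{lemma}

\begin{proof}
The vector $p(u)$ is a probability vector, so $\|p(u)\|_2\le1$. For $a\in\R^n$, the number
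\begin{align*}
a^\top J(u)a=\sum_ip(u)_ia_i^2-\Big(\sum_ip(u)_ia_i\Big)^2
\end{align*}
is a variance and lies in $[0,\|a\|_2^2]$. Hence $\|J\|\le1$ everywhere, and $h:=p(u)-p(v)$ satisfies $\|h\|_2\le\|u-v\|_2$. Moreover,
\begin{align*}
J(u)-J(v)=\diag(h)-h\,p(u)^\top-p(v)\,h^\top
\end{align*}
has norm at most $3\|h\|_2$. Since $\|p(v)-b\|_2\le2$, we conclude that
\[
\|q(u)-q(v)\|_2=\|J(u)h+(J(u)-J(v))(p(v)-b)\|_2\le7\|h\|_2\le7\|u-v\|_2 .\qedhere
\]
\end{proof}

\section{Update is a Contraction}\label{sec:contraction}

This section defines the update rule and shows that it shrinks all distances tenfold.

\begin{definition}[Update rule]\label{def:F}
With $\Pi$ as in Lemma~\ref{lem:sketch}, put
\begin{align*}
\wt H:=(\Pi WA)^\top(\Pi WA),\qquad F(x):=x-\wt H^{-1}\nabla L(x).
\end{align*}
\end{definition}

\begin{lemma}\label{lem:contraction}
With probability at least $1-\delta$, the matrix $\wt H$ is invertible and
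\begin{align*}
\|F(x)-F(y)\|_H\le0.1\,\|x-y\|_H\qquad\text{for all }x,y\in\R^d .
\end{align*}
\end{lemma}

\begin{proof}
Put $V:=AH^{-1/2}$ and $U:=WV$. By Eq.~\eqref{eq:H}, we have $\|V\|\le0.1$ and $U^\top U=I_d$. Suppose the event of Lemma~\ref{lem:sketch} holds for $U$. Then $H^{-1/2}\wt HH^{-1/2}=(\Pi U)^\top(\Pi U)$ is invertible. Its inverse $N:=H^{1/2}\wt H^{-1}H^{1/2}$ is symmetric, with eigenvalues in $[1.004^{-2},0.996^{-2}]\subset[0.99,1.01]$.

Let $z:=H^{1/2}(x-y)$, so that $Ax-Ay=Vz$. Then
\begin{align*}
\|F(x)-F(y)\|_H
&=\|(I_d-N)z-NV^\top(q(Ax)-q(Ay))\|_2\\
&\le0.01\,\|z\|_2+1.01\cdot\|V\|\cdot7\,\|Vz\|_2\\
&\le0.1\,\|z\|_2 .
\end{align*}
Here the first step is Eq.~\eqref{eq:gradient}, the second uses the eigenvalues of $N$ and Lemma~\ref{lem:lipschitz}, and the third uses $\|V\|\le0.1$.
\end{proof}

Every stationary point of $L$ is a fixed point of $F$, so the lemma also shows that $x^*$ is unique.

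\section{Main Result}\label{sec:result}

As in \cite{dls23}, the algorithm is given the iteration count $T$. If $r_0\le\epsilon$, then $x_0$ is already an answer, so we take $r_0>\epsilon$.

\begin{algorithm}[!ht]
\caption{Softmax regression with one sketch.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{SketchOnce}{$A,b,w,x_0,T,\kappa,\epsilon,\delta$} \Comment{Theorem~\ref{thm:main}}
\State Draw $\Pi$, form $\wt H\gets(\Pi WA)^\top(\Pi WA)$, and invert it \Comment{Lemma~\ref{lem:sketch}}
\State $(y_0,K)\gets(x_0,\,T+\lceil\log\kappa\rceil)$ or $({\bf 0}_d,\,\lceil\log(1/\epsilon)\rceil)$, whichever has the smaller $K$
\For{$t=0\to K-1$}
\State $y_{t+1}\gets y_t-\wt H^{-1}A^\top(W^2Ay_t+q(Ay_t))$ \Comment{$y_{t+1}=F(y_t)$}
\EndFor
\State \Return $\wt x\gets y_K$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $A,b,w,l$ satisfy Assumption~\ref{ass:main}, let $\epsilon,\delta\in(0,0.1)$, and take
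\begin{itemize}
\item a point $x_0$ such that $r_0:=\|x_0-x^*\|_2$ satisfies $\epsilon<r_0\le0.1\,l$;
\item an upper bound $\kappa$ on $\|WA\|/\sigma_{\min}(WA)$;
\item $T:=\lceil\log(r_0/\epsilon)\rceil$ and $\Lambda:=\min\{\log\kappa,\ \max\{0,\log(1/r_0)\}\}$.
\end{itemize}
Then Algorithm~\ref{alg:main} has the following guarantees.
\begin{itemize}
\item Part 1. With probability at least $1-\delta$, its output satisfies $\|\wt x-x^*\|_2\le\epsilon$.
\item Part 2. It computes $\wt H^{-1}$ in time $O((\nnz(A)+d^\omega)\poly(\log(n/\delta)))$. It then makes at most $T+\lceil\Lambda\rceil$ updates, each in time $O(\nnz(A)+d^2)$.
\item Part 3. If $\Lambda\le T\cdot\poly(\log(n/\delta))$, the entire run consists of at most $T$ iterations, each taking time $O((\nnz(A)+d^\omega)\poly(\log(n/\delta)))$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of Part 1.}
Since $F(x^*)=x^*$, on the event of Lemma~\ref{lem:contraction} we have
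\begin{align}\label{eq:rate}
\|y_K-x^*\|_H\le10^{-K}\|y_0-x^*\|_H .
\end{align}
Suppose first that $y_0=x_0$ and $K=T+\lceil\log\kappa\rceil$. As $\|x\|_H=\|WAx\|_2$, Eq.~\eqref{eq:rate} gives
\begin{align*}
\|y_K-x^*\|_2\le10^{-K}\kappa\,r_0\le e^{-T}r_0\le\epsilon .
\end{align*}
Suppose next that $y_0={\bf 0}_d$ and $K=\lceil\log(1/\epsilon)\rceil$. We have $\|x^*\|_H^2\le2L(x^*)\le2L({\bf 0}_d)\le4$, so
\begin{align}\label{eq:cold}
\|y_K-x^*\|_2\le\frac{2\cdot10^{-K}}{\sqrt l}\le\frac{2\epsilon^2}{\sqrt{10\epsilon}}\le\epsilon .
\end{align}
Here the first step uses Eq.~\eqref{eq:rate} and $H\succeq lI_d$, and the second uses $10>e^2$ and $l\ge10r_0>10\epsilon$.

{\bf Proof of Part 2.}
Forming $\Pi WA$ takes time $O(s\cdot\nnz(A)+md)$. From it, $\wt H^{-1}$ is obtained by $\lceil m/d\rceil$ products of $d\times d$ matrices and one inversion. An update multiplies a vector by each of $A$, $A^\top$ and $\wt H^{-1}$. Its remaining work is $O(n)$, because $J(u)$ is diagonal plus rank one. Finally, $K\le T+\lceil\Lambda\rceil$ because $\log(1/\epsilon)=\log(r_0/\epsilon)+\log(1/r_0)$.

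{\bf Proof of Part 3.}
Let an iteration consist of up to $\lceil K/T\rceil\le\poly(\log(n/\delta))$ consecutive updates, and charge the computation of $\wt H^{-1}$ to the first iteration.
\end{proof}

The hypotheses of \cite[Theorem 9.1]{dls23} imply ours. Indeed, $\|b\|_2\le\|b\|_1$ and $n^{1.5}\exp(30R^2)\ge1$, and by Eq.~\eqref{eq:H} one may take $\kappa=R\|w\|_\infty/\sqrt l$. Note also that the first inequality of Eq.~\eqref{eq:cold} holds for every $K$ and does not involve $x_0$. The method therefore converges without being given a good initial point.

\appendix

\section{Extra Steps are Necessary for the Original Algorithm}\label{sec:example}

Here we show that \cite[Theorem 9.1]{dls23} cannot hold for its own algorithm without a condition such as Eq.~\eqref{eq:absorb}. Write $f=p(Ax)$ and $c=f-b$. That algorithm samples rows to approximate $A^\top D(x)A$, where
\begin{align*}
D(x):=W^2+\langle c,f\rangle\diag(f)+\diag(2f-b)\diag(f).
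\end{align*}
Our example has $n=d=2$, so no row can be dropped. We let the sampler return $D(x)$ itself, as its specification permits. The intended update \cite[Definition 8.6]{dls23} and the update printed in \cite[Algorithm 1]{dls23} are then, respectively,
\begin{align*}
G_1(x)&:=x-(A^\top D(x)A)^{-1}\nabla L(x),\\
G_2(x)&:=x+(A^\top D(x)A)^{-1}A^\top(\langle c,f\rangle f+\diag(f)c).
\end{align*}

\begin{lemma}\label{lem:example}
For each integer $k\ge1$ there are an instance and a point $x_0$ such that
\begin{itemize}
\item all hypotheses of \cite[Theorem 9.1]{dls23} hold, and $WA$ has condition number $\kappa=4\cdot405^k$;
\item the iterates $x_t$ of either $G_1$ or $G_2$ satisfy $\|x_t-x^*\|_2>\|x_0-x^*\|_2$ for $1\le t\le k$.
\end{itemize}
\end{lemma}

\begin{proof}
Take
\begin{align*}
A=\diag(1,1/\kappa),\quad b=(\tfrac12,\tfrac12)^\top,\quad W^2=101I_2,\quad l=\kappa^{-2},\quad R=10,\quad x_0=(r,0)^\top .
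\end{align*}
Since $L({\bf 0}_2)=0$, we have $x^*={\bf 0}_2$, and the hypotheses hold for all small $r>0$. Let $P:=\frac12{\bf 1}_2{\bf 1}_2^\top$, which is a projection. At the origin, $c={\bf 0}_2$ and
\begin{align*}
J=\tfrac12(I_2-P),\qquad D=\tfrac{405}{4}I_2,\qquad
\nabla^2L=A^\top(101I_2+J^2)A=\tfrac14A^\top(405I_2-P)A .
\end{align*}
Both maps fix the origin and are smooth near it. Below, $k$ is fixed and $r\to0$.

{\bf Proof for $G_1$.}
The Jacobian of $G_1$ at the origin is $A^{-1}PA/405$. Hence, for $1\le t\le k$,
\begin{align*}
x_t=405^{-t}A^{-1}PAx_0+O(r^2)=405^{-t}\cdot\tfrac r2\,(1,\kappa)^\top+O(r^2).
\end{align*}
The second coordinate is at least $2r-O(r^2)$, which exceeds $r$ for small $r$.

{\bf Proof for $G_2$.}
Since $Jb={\bf 0}_2$, the vector $\langle c,f\rangle f+\diag(f)c$ has Jacobian $JA/2$ at the origin. So $G_2$ has Jacobian $A^{-1}(P+\frac{406}{405}(I_2-P))A$ there. The first coordinate of $x_t$ is $\frac r2(1+(\frac{406}{405})^t)+O(r^2)$, which again exceeds $r$ for small $r$.
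\end{proof}

Now take $\epsilon=r/e$, so that $T=1$. The algorithm of \cite{dls23} needs more than $k=\Omega(\log\kappa)$ iterations to reach accuracy $\epsilon$, and $\log\kappa\ge\Lambda$. The gap lies in \cite[Lemma 8.7]{dls23}, quoted there from \cite{lsz23}, which infers a Euclidean contraction from a spectral approximation of the Hessian. In the example, $A^\top DA$ is within a factor $405/404$ of the Hessian at $x^*$, yet one step multiplies the Euclidean error by about $\kappa/810$.

\end{document}
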